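\documentclass[11pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\bin}{bin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cmt}{\medskip\noindent{\bf Comment}. }

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{\bf Universal Machines, Analytic Continuation, and the Critical Strip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zeta function of a Turing machine, defined by Calude and Stay, is the sum of $n^{-s}$ over the indices $n$ of its halting programs. We ask how far it can be continued beyond $\re s>1$ when the machine is universal (plain, tuatara or self-delimiting). The singularity at $s=1$ is never isolated: it lies inside a vertical segment of singularities. For some universal plain and tuatara machines, but for no universal self-delimiting machine, an arbitrarily short segment contains all the singularities in $\re s>0$. No larger half-plane, with a bounded set removed, is possible. The whole half-plane $\re s<1$ can nevertheless be reached through narrow windows in the line $\re s=1$: a single-valued continuation through a symmetric pair of windows of width $w$ exists, for some universal machine and some position of the windows, iff $w<4/\pi$. For symmetric finite unions of bounded windows we give an explicit criterion which leaves only its equality case undecided.
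\end{abstract}

\section{Introduction}

Calude and Stay \cite{cs} attach to a Turing machine $M$ the Dirichlet series $\zeta_M(s)=\sum n^{-s}$, where $n$ runs over the indices of the programs on which $M$ halts. A total machine gives the Riemann zeta function. They study the randomness of the values taken at real points $s\ge1$. Most of what is interesting about Riemann's function happens where its series diverges, so we ask: {\it can the zeta function of a universal machine be continued analytically, and how far?}

One might expect the line $\re s=1$ to be a natural boundary for every universal machine. This is true for a piece of the line. For every universal plain, tuatara or self-delimiting machine there is a segment $[1-i\delta,1+i\delta]$ consisting of singular points, and in the self-delimiting case there are also singular points at arbitrarily large heights (Theorem~\ref{segment}).

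It is false for the rest of the line. For every $\delta>0$ there are universal plain and tuatara machines whose zeta functions are holomorphic in $\re s>0$ outside this segment (Theorem~\ref{slit}). So the zeta function can separate a universal tuatara machine from all universal self-delimiting machines, although they define the same complexity up to a constant. The half-plane $\re s>0$ is best possible (Corollary~\ref{zero}): the critical strip $0<\re s<1$ is singled out by incompressibility alone.

The line $\re s=0$ is not a natural boundary for every universal machine either. It can be crossed if one gives up most of the line $\re s=1$ and continues only through some intervals of that line, which we call windows. The trade-off between the windows and the depth of the continuation is governed by an explicit function $\Phi$. The condition $\Phi\ge1$ is necessary, and for bounded symmetric systems of windows away from $s=1$ the condition $\Phi>1$ is sufficient (Theorem~\ref{windows}). In particular, some universal machine reaches the entire left half-plane through some symmetric pair of windows of width $w$ iff $w<4/\pi$ (Corollary~\ref{width}).

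We know of no earlier work on this question. The related partition function $\sum_p2^{-s|p|}$ has been studied for real $s$, including its singular behaviour as $s$ decreases to $1$, by Tadaki \cite{tadaki}, Baez and Stay \cite{bs} and Schmidhuber \cite{schmidhuber}. The closest result is due to Bienvenu, Desfontaines and Shen \cite{bds}: the fraction of halting programs of a universal plain machine has no limit. By the Wiener--Ikehara theorem, this excludes a zeta function whose only singularity on $\re s=1$ is a simple pole at $1$. Related work in analysis is discussed where it is used. The last section lists what remains open.

\section{Zeta functions and singular sets}

A {\it machine} is a partial computable function from binary strings to binary strings. As in \cite{cs}, $\NN=\{1,2,\ldots\}$ and $\bin(n)$ is obtained by deleting the first digit from the binary expansion of $n$. We write $s=\sigma+it$ and $z=s-1$. For $D\subseteq\NN$ and $\sigma>1$ put $\zeta_D(s)=\sum_{n\in D}n^{-s}$.

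\begin{defn}[Zeta function of a machine, \cite{cs}]
Let $M$ be a machine and $A=\{n\in\NN\mid\bin(n)\in\dom(M)\}$. The {\it zeta function} of $M$ is $\zeta_M=\zeta_A$. The machine is {\it convergent} if $\sum_{n\in A}1/n<\infty$, {\it tuatara} if this sum is at most $1$, and {\it self-delimiting} if $\dom(M)$ is prefix-free.
\end{defn}

The letter $A$ will always denote this set, and $A_\tau$ the finite part of it enumerated by stage $\tau$. Let $K_M(x)=\min\{|p|\mid M(p)=x\}$. A machine $M$ of a given class is {\it universal} in that class if $K_M\le K_C+O(1)$ for every $C$ in the class. For the class of all machines we say {\it universal plain machine}. We write $H=K_U$ for a fixed universal self-delimiting machine $U$, and $H(k)=H(\bin(k))$; recall that $2^{H(k)}=O(k^2)$.

We use two standard results \cite{dh}. By the Kraft--Chaitin Lemma, a c.e.\ sequence of requested lengths $\ell_i$ with $\sum2^{-\ell_i}\le1$ can be served, one request at a time, by distinct strings forming a prefix-free set. By the Coding Theorem, every summable, uniformly lower semicomputable sequence $a_k\ge0$ is $O(2^{-H(k)})$.

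Self-delimiting machines are tuatara, and the Kraft--Chaitin Lemma gives $H\le K_M+O(1)$ for every convergent $M$. Hence, in each of the three classes of the definition, universality means
\begin{equation}\label{univ}
K_M\le H+O(1).
\end{equation}
By a {\it universal machine}, without qualification, we mean a universal plain machine or a universal convergent machine. The latter include the universal tuatara and universal self-delimiting machines. All of them satisfy (\ref{univ}).

\begin{defn}[Singular set]
The {\it singular set} $S_M$ is the set of $t\in\RR$ such that $\zeta_M$ has no holomorphic extension to any disc centred at $1+it$.
\end{defn}

The set $S_M$ is closed and symmetric. For a total machine it is $\{0\}$.

\begin{thm}\label{segment}
Let $M$ be a universal machine. Then $[-\delta,\delta]\subseteq S_M$ for some $\delta>0$. If $M$ is self-delimiting, then $S_M$ is moreover unbounded.
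\end{thm}

The proof takes limits of translates of the coefficients, a classical way to find natural boundaries; see Breuer and Simon \cite{breuer}. Universality will supply a limit of {\it finite} mass.

For $D\subseteq\NN$ let $\nu_D$ be the measure on $\RR$ which gives mass $1/n$ to the point $\log_2n$ for each $n\in D$. Then $\nu_D([x,x+1))\le1$ for all $x$. For $\psi\in C_c^\infty(\RR)$ put
\[
\widetilde\psi(x)=\int\psi(t)2^{-itx}\,dt,\qquad I_D(\psi,y)=\int\widetilde\psi(x-y)\,d\nu_D(x).
\]
The function $\widetilde\psi$ decreases faster than any power, so dominated convergence gives
\[
I_D(\psi,y)=\lim_{\sigma\downarrow1}\int\psi(t)2^{ity}\zeta_D(\sigma+it)\,dt.
\]
If $D=A$ and $\supp\psi$ misses $S_M$, the right-hand side is the Fourier transform of a smooth function with compact support. Consequently,
\begin{equation}\label{decay}
\supp\psi\cap S_M=\emptyset\quad\Longrightarrow\quad I_A(\psi,y)=O(1/y)\ \text{ as }y\to\infty.
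\end{equation}

\begin{lem}\label{measure}
For every universal machine $M$ there is a finite, positive, non-zero measure $\mu$ on $\RR$ such that $\widehat\mu(t)=\int2^{-itx}\,d\mu(x)$ vanishes for all $t\notin S_M$. If $M$ is self-delimiting, then $\mu$ can be chosen to vanish on a non-empty open interval.
\end{lem}

\begin{proof}
Let $\psi_1,\psi_2,\ldots$ be an effective list of the standard non-negative smooth bump functions on the intervals with rational endpoints. Call the index $j$ {\it regular} if $\supp\psi_j\cap S_M=\emptyset$. We will find a constant $c$ and positive measures $\mu_k$ of uniformly bounded mass such that
\begin{equation}\label{goal}
\liminf_{k\to\infty}\int_{x\le c}2^x\,d\mu_k\ge1,\qquad\lim_{k\to\infty}\int\widetilde\psi_j\,d\mu_k=0\ \text{ for every regular }j.
\end{equation}
This suffices for the first assertion. A subsequence of $(\mu_k)$ converges, against continuous functions vanishing at infinity, to a finite positive measure $\mu$. The first relation shows that $\mu\ne0$. The second gives $\int\psi_j\widehat\mu\,dt=0$ for regular $j$, so the continuous function $\widehat\mu$ vanishes off $S_M$.

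\medskip\noindent{\it Convergent machines.}
Put $y_k=4^k$ and $J_k=[y_k/2,2y_k)$. These intervals are disjoint, so $\nu_A(J_k)=O(2^{-H(k)})$ by the Coding Theorem. Let $\mu_k$ be the restriction of $2^{H(k)}\nu_A$ to $J_k$, translated by $-y_k$. The masses of these measures are bounded.

Consider the self-delimiting machine which accepts $pp'$ when $U(p)=\bin(k)$ and $|pp'|=y_k$, and then outputs its input. By (\ref{univ}) there is a $c$ such that, for large $k$, the set $A$ has at least $2^{y_k-H(k)}$ elements below $2^{y_k+c}$. Fewer than $2^{y_k/2}$ of them are below $2^{y_k/2}$. Therefore
\[
\int_{x\le c}2^x\,d\mu_k\ge1-2^{H(k)-y_k/2}\longrightarrow1.
\]
The part of $I_A(\psi_j,y_k)$ coming from outside $J_k$ is $O(1/y_k)$. For regular $j$, (\ref{decay}) now gives $\int\widetilde\psi_j\,d\mu_k=O(k^24^{-k})$. This proves (\ref{goal}).

If $M$ is self-delimiting, fix $m\in A$. When $2^{y_k}m\le n<2^{y_k}(m+1)$, the string $\bin(n)$ properly extends $\bin(m)$, so $n\notin A$. Hence every $\mu_k$, and with them $\mu$, vanishes on $(\log_2m,\log_2(m+1))$.

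\medskip\noindent{\it Plain machines.}
A {\it task} consists of a finite set $F\subset\NN$ and positive integers $k,c,Y$. Fix a computable list of tasks in which the ranges $[Y,Y+k)$ are disjoint and every triple $(F,k,c)$ occurs infinitely often. A stage $\tau$ is {\it quiet} for a task if $|I_{A_\tau}(\psi_j,y)|<1/k$ for all $j\in F$ and all integers $y\in[Y,Y+k)$. This is a c.e.\ property.

We define a machine $C$ which works on all tasks in parallel. For a given task it first searches for a quiet stage $\tau_Y$. Then, for $y=Y,\ldots,Y+k-1$ in turn, it does two things:
\begin{enumerate}
\item It maps the $2^y$ strings of length $y$ to distinct strings outside $M(\bin(A_{\tau_y}))$.
\item It searches for a quiet stage $\tau_{y+1}>\tau_y$ such that $D_y=A_{\tau_{y+1}}\setminus A_{\tau_y}$ has at least $2^y$ elements below $2^{y+c}$.
\end{enumerate}

Now fix $c$ with $K_M\le K_C+c-1$. Given $k\ge c$, let $F$ be the set of regular $j\le k$. By (\ref{decay}) there is a task $(F,k,c,Y)$ such that $|I_A(\psi_j,y)|<1/k$ for all $j\in F$ and $y\ge Y$. For this task all late stages are quiet. By the choice of $c$, all its searches succeed.

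The $k$ sets $D_y$ are disjoint and $\nu_A([Y-k,Y+2k))\le3k$, so $\nu_{D_y}([y-k,y+k])\le3$ for some $y$. Let $\mu_k$ be the restriction of $\nu_{D_y}$ to this interval, translated by $-y$. Then $\int_{x\le c}2^x\,d\mu_k\ge1-2^{-k}$. Both $\tau_y$ and $\tau_{y+1}$ are quiet, so $|I_{D_y}(\psi_j,y)|<2/k$ for $j\in F$. For fixed $j$, the restriction to $[y-k,y+k]$ changes this integral by $O(1/k)$. Again (\ref{goal}) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{segment}]
The function $\widehat\mu$ is continuous and $\widehat\mu(0)>0$, so it has no zero in some interval $[-\delta,\delta]$. This interval lies in $S_M$. If $S_M$ is bounded, then $\widehat\mu$ has compact support, so $\mu$ has a real-analytic density by Fourier inversion. As $\mu\ne0$, it cannot vanish on an interval. Hence $M$ is not self-delimiting.
\end{proof}

\cmt Poles are isolated, so there is no meromorphic continuation across the segment either. All our statements about meromorphic continuation apply equally to the natural halting probability $\zeta_M(s)/\zeta(s)$ of \cite{cs}, where $\zeta$ is Riemann's function.

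\section{The critical strip}

The behaviour of $\zeta_D$ on the line $\sigma=1$, for arbitrary sets $D$, is studied by Olsen \cite{olsen}. Dirichlet series with a prescribed continuation have been built by discretising a continuous model; see Seip \cite{seip}, Bochkov and Romanov \cite{br}, and Andersson \cite{andersson}. We follow that plan under an additional constraint: our set has to be enumerated, so a program cannot be withdrawn once it has halted. Functions on the two sides of the line will be joined by the following form of Painlev\'e's theorem.

\begin{fact}[{\cite[Theorems 3.1.11 and 3.1.12]{hormander}}]\label{glue}
Let $I$ be an open interval. Let $F_+$ and $F_-$ be holomorphic and $O(1/|\re z|)$ on the sets $\{0<\pm\re z<\eps,\ \im z\in I\}$, respectively. Suppose that
\[
\lim_{x\downarrow0}\int\psi(t)\bigl(F_+(x+it)-F_-(-x+it)\bigr)\,dt=0\quad\text{for all }\psi\in C_c^\infty(I).
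\]
Then $F_+$ and $F_-$ are holomorphic continuations of each other across $iI$.
\end{fact}

\begin{thm}\label{slit}
For every $\delta>0$ there exist a universal plain machine and a universal tuatara machine whose zeta functions extend holomorphically to
\[
\{\sigma>0\}\setminus[1-i\delta,1+i\delta].
\]
\end{thm}

\begin{proof}
We may take $\delta$ rational. Let $\psi_0$ be the standard even bump function on $[-\delta/2,\delta/2]$. Let $\phi$ be a positive rational multiple of $\widetilde\psi_0^{\,2}$, so small that $\sum_{j\in\ZZ}\phi(x-j)\le1/2$ for all $x$. The function $\phi$ is non-negative, non-zero, computable, real-analytic and rapidly decreasing, and
\begin{equation}\label{band}
\int\phi(x)2^{-itx}\,dx=0\qquad\text{for }|t|\ge\delta.
\end{equation}
Choose $c\in\NN$ with $2^c\int_1^2\phi(\log_2u)\,du\ge1$. For $j\ge0$ and $X\ge1$ put
\[
G_j(X)=\int_1^X\phi(\log_2u-j-c)\,du.
\]
These functions are uniformly computable and strictly increasing, and $G_j(2^{j+c+1})\ge2^j$. For $k\in\NN$ let $x_{j,k}$ be the solution of $G_j(x)=k$, if there is one. Its existence is a c.e.\ property of $(j,k)$, and when it exists we can compute it.

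\medskip\noindent{\it Selecting points.}
Let $M_0$ be a universal plain machine or a universal self-delimiting machine. Let $p_{j,0},\ldots,p_{j,h_j-1}$ be its halting programs of length $j$, in order of enumeration. For $0\le r<2^j$ let $r^*$ be obtained by reversing the $j$ binary digits of $r$, as in van der Corput's sequence. When $p_{j,r}$ appears, it {\it activates} all pairs $(j,k)$ such that $k\equiv r^*\pmod{2^j}$ and $x_{j,k}$ exists.

The interval $[0,h_j)$ is a disjoint union of at most $j+1$ dyadic blocks. Reversal turns a dyadic block of length $2^i$ into a residue class modulo $2^{j-i}$. So the number $P_j(X)$ of active pairs $(j,k)$ with $x_{j,k}\le X$ satisfies
\[
|P_j(X)-h_j2^{-j}G_j(X)|\le\min\{j+1,\,G_j(X)\}.
\]
Use the first bound for $j\le X^{\eps/2}$. For larger $j$, and large $X$, use the second, together with $G_j(X)=O(Xj^{-m})$, which holds for every fixed $m$. For every $\eps>0$ we obtain
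\begin{equation}\label{count}
P(X):=\sum_jP_j(X)=\int_1^Xg(\log_2u)\,du+O(X^\eps),
\end{equation}
where $g(x)=\sum_{j\ge0}h_j2^{-j}\phi(x-j-c)\in[0,1/2]$. Put $P(X)=0$ for $X<1$.

\medskip\noindent{\it Moving the points to integers.}
We use linear probing, as in a hash table. Enumerate the active pairs. For a pair $(j,k)$ activated by $p$, compute an integer $m\in[x_{j,k},x_{j,k}+2]$, assign to the pair the least integer $n\ge m$ not yet used, and define $M(\bin(n))=M_0(p)$.

Let $n_0\le m$ be least such that all of $n_0,\ldots,n$ are now used. Since $n_0-1$ is unused, every pair assigned to one of these integers has its point in $[n_0-2,n]$. By (\ref{count}),
\[
n-n_0+1\le P(n)-P(n_0-3)\le(n-n_0+3)/2+O(n^\eps).
\]
Hence $0\le n-x_{j,k}=O(n^\eps)$, and therefore $n-x_{j,k}=O(x_{j,k}^\eps)$, uniformly over the active pairs.

This has two consequences. First, a halting program of length $j$ activates a pair with $k\le2^j$, for which $x_{j,k}\le2^{j+c+1}$. So $K_M\le K_{M_0}+O(1)$. Secondly, the number of elements of $A$ up to $X$ lies between $P(X-O(X^\eps))$ and $P(X)$, so it too satisfies (\ref{count}).

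\medskip\noindent{\it Continuation.}
Put
\[
F_+(z)=\ln2\int_0^\infty g(x)2^{-zx}\,dx,\qquad F_-(z)=-\ln2\int_{-\infty}^0g(x)2^{-zx}\,dx.
\]
These functions are holomorphic and $O(1/|\re z|)$ for $\re z>0$ and $\re z<0$, respectively. By partial summation, $\zeta_M(s)-F_+(s-1)$ extends holomorphically to $\sigma>0$. The limit in Fact~\ref{glue} equals $\ln2\int g\widetilde\psi\,dx$. By (\ref{band}), this is zero when $\supp\psi$ misses $[-\delta,\delta]$. So $\zeta_M$ has the required continuation.

If $M_0$ is a universal plain machine, then so is $M$. If $M_0$ is self-delimiting, then $\sum h_j2^{-j}\le1$, so $g$ is integrable and $\zeta_M(\sigma)$ stays bounded as $\sigma\downarrow1$. Thus $M$ is convergent. Appending $0^m$ to every program multiplies $\zeta_M(s)$ by $2^{-ms}$, and for large $m$ it gives a universal tuatara machine.
\end{proof}

Next we show that universality limits every continuation. The argument is in the spirit of the P\'olya--Carlson theorem \cite{carlson}, where integrality of the coefficients of a non-rational power series limits its continuation. We need some properties of subharmonic functions.

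\begin{fact}[{\cite[Theorem 4.1.9]{hormander}, \cite[Chapters 2 and 3]{ransford}}]\label{sub}
\mbox{}
\begin{enumerate}
\item[{\rm a)}] Let $v_k$ be subharmonic on a domain, locally uniformly bounded above, and bounded below at one fixed point. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v$. Along it, $\limsup v_k\le v$ everywhere, with equality almost everywhere.
\item[{\rm b)}] Isolated points are removable for subharmonic functions bounded above.
\item[{\rm c)}] Decreasing limits of subharmonic functions are subharmonic (or identically $-\infty$). So is the upper semicontinuous regularisation of the supremum of a family of subharmonic functions which is uniformly bounded above.
\item[{\rm d)}] If $v$ is subharmonic near a boundary point $s_0$ of an open half-plane, then $v(s_0)$ is the upper limit of $v(s)$ as $s\to s_0$ within the half-plane.
\item[{\rm e)}] If $v$ is subharmonic and bounded above on a strip or a half-plane, and $\limsup v\le0$ at all but finitely many boundary points, then $v\le0$.
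\end{enumerate}
\end{fact}

\begin{thm}\label{potential}
Let $M$ be a universal machine. Suppose that $\zeta_M$ extends meromorphically to a connected open set $G\supseteq\{\sigma>1\}$. Then there is a subharmonic function $v\le0$ on $G$ such that $v(s)=-\sigma$ for $\sigma>1$.
\end{thm}

\begin{proof}
Let $G'$ be $G$ without the poles. Choose compact sets $E_1\subseteq E_2\subseteq\cdots\subset G'$, each a finite union of closed squares with rational vertices, whose interiors cover $G'$, and with $2\in E_1$. Put $\sigma_k=1+1/k$ and $E_k^+=E_k\cap\{\sigma\ge\sigma_k\}$.

Fix $k$ and an integer $B>\max_{E_k}|\zeta_M|$. Implied constants may depend on these choices. Call a stage $\tau$ {\it $m$-good} if there is a rational function $R$ over $\QQ(i)$, without poles in $E_k$, such that
\[
|R|<B\ \text{ on }E_k,\qquad|R-\zeta_{A_\tau}|<2^{-m^2}\ \text{ on }E_k^+.
\]
This is a c.e.\ property of $(m,\tau)$. By Runge's theorem $\zeta_M$ is a uniform limit on $E_k$ of such rational functions, and $\zeta_{A_\tau}\to\zeta_M$ uniformly on $E_k^+$. So for each $m$ all late stages are $m$-good.

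Given $m$, search for an $m$-good stage $\tau_0$. Having found $\tau_{j-1}$, search for an $m$-good stage $\tau_j>\tau_{j-1}$ such that $D_j=A_{\tau_j}\setminus A_{\tau_{j-1}}$ contains an integer below $2^m$. Let $\tau_r$ be the last stage ever found. Then $r<2^m$, and $A_{\tau_r}$ contains all elements of $A$ below $2^m$.

We now use the familiar argument which shows that the number of halting programs is incompressible (compare \cite{cnss,bds}). From $m$ and $r$ we can compute $\tau_r$, and then a string $x\notin M(\bin(A_{\tau_r}))$. By (\ref{univ}),
\[
m\le K_M(x)\le H(x)+O(1)\le\log_2(r+1)+O(\log m).
\]
So $r\ge2^m/m^{O(1)}$ for large $m$. The sets $D_1,\ldots,D_r$ are disjoint, so for large $m$ one of them, say $D=D_j$, satisfies $\zeta_D(\sigma_k)\le\zeta(\sigma_k)/r\le2^{-m(1-1/k)}$. Hence
\[
|\zeta_D(s)|\le\zeta_D(\sigma_k)^{\sigma/\sigma_k}\le2^{-m\sigma(k-1)/(k+1)}\quad(\sigma\ge\sigma_k),\qquad\zeta_D(2)\ge2^{-2m}.
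\]
Let $f$ be the difference of the rational functions belonging to $\tau_j$ and $\tau_{j-1}$. Then $|f|<2B$ on $E_k$ and $|f-\zeta_D|<2^{1-m^2}$ on $E_k^+$. The function $v_k=m^{-1}\log_2|f|$ is subharmonic near $E_k$. If $m$ is large enough in terms of $k$, then
\[
v_k\le\frac1k\ \text{ on }E_k,\qquad v_k\le-\frac{k-1}{k+1}\,\sigma+\frac1k\ \text{ on }E_k^+,\qquad v_k(2)\ge-2-\frac1k.
\]

Let $k\to\infty$. Fact~\ref{sub}~a) and a diagonal argument give a subharmonic function $v$ on $G'$ with $v(2)\ge-2$, such that $v\le0$ on $G'$ and $v\le-\sigma$ on $\{\sigma>1\}$. The last two inequalities hold almost everywhere, hence everywhere by the sub-mean value property. Thus $v+\sigma$ attains its maximum $0$ over $\{\sigma>1\}$ at $s=2$, so it vanishes on that half-plane. Finally, $v$ extends across the poles by Fact~\ref{sub}~b).
\end{proof}

\begin{cor}\label{zero}
If $M$ is a universal machine, $\eps>0$ and $T\in\RR$, then $\zeta_M$ has no meromorphic extension to the quadrant $\{\sigma>-\eps,\ t>T\}$. In particular, the half-plane in Theorem~\ref{slit} cannot be enlarged, even if the segment is replaced by an arbitrary compact set.
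\end{cor}

\begin{proof}
Otherwise, apply Theorem~\ref{potential} to the union of the quadrant and $\{\sigma>1\}$. Let $u_R$ be the upper semicontinuous regularisation of $s\mapsto\sup_{y\ge R}v(s+iy)$. As $R\to\infty$, these functions decrease to a subharmonic function $u\le0$ on $\{\sigma>-\eps\}$, equal to $-\sigma$ for $\sigma>1$. Since $u_R(s+iy)=u_{R+y}(s)$, the function $u$ depends only on $\sigma$, so it is a convex function of $\sigma$. Therefore $u\ge-\sigma$ everywhere. For $\sigma<0$ this contradicts $u\le0$.
\end{proof}

\section{Windows}

The convexity argument just given needs a long unobstructed piece of the line $\sigma=1$. We now determine what happens when only short pieces are used.

\begin{defn}[Windows]
A {\it window set} $W\subseteq\RR$ is a non-empty finite union of open intervals with disjoint closures. For $1\le h\le\infty$, the {\it domain of depth $h$ with windows $W$} is
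\[
G(W,h)=\{\sigma>1\}\cup(1+iW)\cup\{1-h<\sigma<1\}.
\]
With the convention $1/\infty=0$, we put
\[
\Phi_{W,h}(t)=\frac1h+\int_{\RR\setminus W}k_h(t-u)\,du,
\]
where
\[
k_h(u)=\frac{\pi}{4h^2\sinh^2(\pi u/2h)}\quad(h<\infty),\qquad k_\infty(u)=\frac1{\pi u^2}.
\]
\end{defn}

The function $\Phi_{W,h}$ is continuous with values in $[0,\infty]$, and it is infinite exactly outside $W$. Extensions to $G(W,h)$ are always single-valued.

\begin{thm}\label{windows}
Let $W$ be a window set and $1\le h\le\infty$.

{\rm a)} If the zeta function of some universal machine extends meromorphically to $G(W,h)$, then $\Phi_{W,h}\ge1$ on $W$.

{\rm b)} Suppose that $W$ is bounded, $W=-W$, $0\notin\overline W$, and $\Phi_{W,h}>1$ on $W$. Then there exist a universal plain machine and a universal self-delimiting machine whose zeta functions extend holomorphically to $G(W,h)$.
\end{thm}

The condition $0\notin\overline W$ is necessary by Theorem~\ref{segment}.

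The function $\Phi_{W,h}$ is a normal derivative of harmonic measure. Let $\omega(x,t)$ be the harmonic measure of $iW$ in the strip $\Pi=\{-h<\re z<0\}$, seen from $z=-x+it$. The Poisson formula reads
\[
1-\omega(x,t)=\frac xh+\int_{\RR\setminus W}P_h(x,t-u)\,du,
\]
where
\[
P_h(x,u)=\frac{\sin(\pi x/h)}{2h\bigl(\cosh(\pi u/h)-\cos(\pi x/h)\bigr)},\qquad P_\infty(x,u)=\frac{x}{\pi(x^2+u^2)}.
\]
We have $P_h(x,u)/x\to k_h(u)$ as $x\downarrow0$. Dominated convergence for $t_0\in W$, and Fatou's lemma for $t_0\notin W$, give
\begin{equation}\label{normal}
\lim_{x\downarrow0,\ t\to t_0}\frac{1-\omega(x,t)}{x}=\Phi_{W,h}(t_0)\qquad\text{for every }t_0\in\RR.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{windows} a)]
Take $v$ from Theorem~\ref{potential}. By Fact~\ref{sub}~d), $v=-1$ on $1+iW$. Since $v$ is upper semicontinuous and $v\le0$, Fact~\ref{sub}~e) gives $v(1-x+it)+\omega(x,t)\le0$ for $0<x<h$.

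Fix $t_0\in W$ and consider the circle $s=1+it_0+re^{i\alpha}$, with $r$ small. On its right half, $v=-1-r|\cos\alpha|$. On its left half, (\ref{normal}) gives $v\le-1+(\Phi_{W,h}(t_0)+o(1))\,r|\cos\alpha|$. The sub-mean value inequality yields
\[
-1\le-1+\frac r\pi\bigl(\Phi_{W,h}(t_0)-1+o(1)\bigr),
\]
and we let $r\to0$.
\end{proof}

For part b) we will add programs to a given machine so as to cancel its zeta function on the windows. The number of programs of index about $N$ must be an integer, which leaves a rounding error of the order of $N^{-s}$. Such errors cannot be summed absolutely for $\sigma\le0$. The next lemma imitates $N^{-s}$, on the windows, by a function which is small throughout the strip. It is an application of the Carleman--Goluzin--Krylov formula; see \cite{aizenberg}.

Until the end of the proof of b), $W$ and $h$ satisfy its hypotheses. A function $f$ is called {\it real} if $f(\bar z)=\overline{f(z)}$.

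\begin{lem}\label{carleman}
There exist constants $\lambda<1$, $\eta>0$, $C$, a bounded symmetric window set $W_1\supset\overline W$, a set
\[
V=\{|\re z|<\eps',\ \im z\in W_1\}\qquad\text{with }0<\eps'<1/2,
\]
and real holomorphic functions $\beta_y$ on $\Pi\cup V$, for rational $y\ge0$, uniformly computable on $V$, such that
\[
|\beta_y(z)|\le\frac{C\,2^{\lambda y}}{|\re z|}\ \text{ on }\Pi,\qquad|2^{yz}\beta_y(z)-1|\le C\,2^{-\eta y}\ \text{ on }V.
\]
\end{lem}

\begin{proof}
First we pass to rational data. Let $W^{(j)}\supset\overline W$ be bounded symmetric window sets with rational endpoints which shrink to $\overline W$. Let $h_j\ge h$ be rationals tending to $h$, with $h_j=\infty$ if $h=\infty$. If for every $j$ there were a point $t_j$ with $\Phi_{W^{(j)},h_j}(t_j)\le1$, then Fatou's lemma would give $\Phi_{W,h}\le1$ at a limit point of $(t_j)$. So one of these pairs, say $(W',h')$, has $\min\Phi_{W',h'}>1$. Choose a rational $\lambda<1$ with $\lambda\min\Phi_{W',h'}>1$, and an integer $T$ with $\overline{W'}\subset(-T,T)$.

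Let $\omega'$ be the harmonic measure for $(W',h')$. Let $\theta$ be the real holomorphic function on $\{-h'<\re z<0\}$ with $\re\theta=1-\omega'$. On a half-plane $\omega'$ is a finite combination of arguments, and a strip is mapped to a half-plane by an exponential. So $\theta$ is an elementary, computable function. By reflection it continues across the imaginary axis, except at the endpoints of $iW'$. Put
\[
\Theta(z)=z+\lambda\theta(z).
\]
On the imaginary axis, $\re\Theta=0$ on $iW'$ and $\re\Theta=\lambda$ outside $i\overline{W'}$. By (\ref{normal}) and compactness, there is a rational $\eps\in(0,1)$ such that
\[
\re\Theta(-x+it)=\lambda(1-\omega'(x,t))-x>0\qquad(0<x\le\eps,\ |t|\le T).
\]
Consider the rectangle $-\eps<\re z<0$, $|\im z|<T$. Its positively oriented boundary consists of the segment from $-iT$ to $iT$ and a path $\Gamma$ formed by the other three sides. The function $\re\Theta$ is continuous and positive on $\Gamma$, so $\re\Theta\ge2\eta$ there for some $\eta>0$. For $z\in\Pi$ define
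\[
\beta_y(z)=\frac{2^{\lambda y\theta(z)}}{2\pi i}\int_{-iT}^{iT}\frac{2^{-y\Theta(\xi)}}{\xi-z}\,d\xi.
\]
This function is real and holomorphic. The first estimate holds because $\re\theta\le1$ on $\Pi$ and $\re\Theta\ge0$ on the segment.

The function $2^{-y\Theta}$ is bounded on the rectangle, and continuous on its closure except at finitely many points. Cauchy's formula therefore gives, for $z$ in the rectangle,
\begin{equation}\label{cauchy}
2^{yz}\beta_y(z)-1=-\frac1{2\pi i}\int_\Gamma\frac{2^{y(\Theta(z)-\Theta(\xi))}}{\xi-z}\,d\xi.
\end{equation}
Choose a symmetric window set $W_1$ with rational endpoints such that $\overline W\subset W_1$ and $\overline{W_1}\subset W'$. Choose a rational $\eps'<\eps/2$ so small that $\re\Theta\le\eta$ on $V$. Then $V$ has positive distance from $\Gamma$. Formula (\ref{cauchy}) continues $\beta_y$ to $V$, computes it there, and proves the second estimate.
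\end{proof}

Programs can only be added, so the cancellation must use non-negative coefficients. Fix an integer $L$ with $\overline{W_1}\subset(-\pi L/\ln2,\pi L/\ln2)$. For $j\in\ZZ$ put
\[
N_j=2^{j/L},\qquad e_j(z)=N_j^{-z},\qquad\kappa(j)=(1+|j|)^{-2}.
\]
There is a constant $C_\kappa$ such that $\sum_j\kappa(j)\le C_\kappa$ and $\kappa*\kappa\le C_\kappa\kappa$, where $*$ is convolution on $\ZZ$. For an integer $J\ge0$, to be fixed in the next lemma, define $b_j$ and $\rho_j$ by
\[
b_j=e_j\ \ (j<J),\qquad b_j=\beta_{j/L}\ \ (j\ge J),\qquad b_j=e_j(1+\rho_j).
\]
Thus $\rho_j=0$ for $j<J$, and $|\rho_j|\le CN_j^{-\eta}$ on $V$ for $j\ge J$.

\begin{lem}\label{cancel}
There exist integers $J$ and $C_1$ with the following property. Given $j\in\ZZ$, a computable real holomorphic function $f$ on $V$, and a computable bound $B\ge\sup_V|f|$, we can effectively compute numbers $d_k$, $k\in\ZZ$, such that
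\[
0\le d_k\le C_1B\,\kappa(k-j)\qquad\text{and}\qquad e_jf+\sum_kd_kb_k=0\ \text{ on }iW.
\]
\end{lem}

\begin{proof}
We first prove the statement with $e_k$ in place of $b_k$, and a constant $C_0$ in place of $C_1$. As $e_je_k=e_{j+k}$, we may assume $j=0$.

The functions $e_k(it)$ form the Fourier basis on $|t|<\pi L/\ln2$. Fix a computable even function $\chi\in C_c^\infty(W_1)$ equal to $1$ on $W$, and expand $\chi(t)f(it)=\sum_k\alpha_ke_k(it)$. The coefficients $\alpha_k$ are computable real numbers. Cauchy's estimates and two integrations by parts give $\alpha_k=O(B\kappa(k))$, with a constant independent of $f$.

Take a rational $\delta>0$ with $[-\delta,\delta]\cap W=\emptyset$, and let $\gamma_k$ be the Fourier coefficients of $(\max\{0,1-|t|/\delta\})^2$. Then $\sum_k\gamma_ke_k=0$ on $iW$. The identity
\[
\int_{-1}^1(1-|t|)^2e^{iut}\,dt=\frac{4(u-\sin u)}{u^3}
\]
shows that $\gamma_k/\kappa(k)$ lies between two positive constants. So $d_k=C'B\gamma_k-\alpha_k$ has the required properties, for a sufficiently large fixed integer $C'$.

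Now choose a rational $\eps_0>0$ with $\eps_0C_0C_\kappa\le1/2$, and $J$ so large that $|\rho_k|\le\eps_0$ on $V$ for all $k$. The first step, applied to $\rho_k$, gives a computable matrix $Q$ such that
\[
0\le Q_{k,l}\le\eps_0C_0\,\kappa(l-k),\qquad e_k=b_k+\sum_lQ_{k,l}e_l\ \text{ on }iW.
\]
Let $d^0$ be the row vector which the first step gives for $j$ and $f$. By induction, $0\le(d^0Q^r)_k\le2^{-r}C_0B\,\kappa(k-j)$. Substituting the last identity repeatedly into $e_jf+\sum_kd^0_ke_k=0$ shows that $d=\sum_{r\ge0}d^0Q^r$ works, with $C_1\ge2C_0$. All these series converge at computable rates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{windows} b)]
Let $M_0$ be a universal plain machine or a universal self-delimiting machine. Let $\|\cdot\|$ be the norm of $\ell^\infty(\ZZ)$ in the first case and of $\ell^1(\ZZ)$ in the second. The machine $M$ will have {\it principal} programs, which simulate $M_0$, and {\it padding} programs, which output the empty string.

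\medskip\noindent{\it Parameters.}
Fix a rational $\eps_1>0$ with $\eps_1C_1C_\kappa\le1/2$. For $0\le r<L$ let $x_r$ be the string of the first $q$ binary digits of $2^{r/L}-1$ after the point. Here $q$ is chosen so large that $x_0,\ldots,x_{L-1},1^q$ are distinct, and that
\[
|X^{-1-z}-1|\le\eps_1/2\qquad\text{for real $X$ with }|X-1|\le2^{-q}\text{ and }z\in V.
\]
Choose $J'\ge\max\{J,L(q+1)\}$ such that $|\rho_j|\le\eps_1/2$ on $V$ for $j\ge J'$. Finally choose $m\ge q$ with $2^{1-m}C_1C_\kappa\le2^{-q-1}$.

\medskip\noindent{\it Programs and their demands.}
The principal programs are given by $M(1^mp)=M_0(p)$. A principal program $\bin(n)$ has {\it level} $j=L|\bin(n)|$. Then $1\le n/N_j<2$, so
\[
n^{-1-z}=e_jf_n,\qquad f_n=N_j^{-1}(n/N_j)^{-1-z},\qquad|f_n|\le1/N_j\ \text{ on }V.
\]
A padding program of {\it level} $j=\ell L+r\ge J'$, where $0\le r<L$, will be a string $\bin(n)$ of length $\ell$ with prefix $x_r$. Then $|n/N_j-1|\le2^{-q}$, so
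\[
n^{-1-z}-N_j^{-1}b_j=e_jf_n,\qquad f_n=N_j^{-1}\bigl((n/N_j)^{-1-z}-1-\rho_j\bigr),
\]
with $|f_n|\le\eps_1/N_j$ on $V$. In both cases we apply Lemma~\ref{cancel} to $j$, $f_n$ and the stated bound. We call the resulting sequence $d^{(n)}$ the {\it demand} of $n$. On $iW$ we have
\begin{equation}\label{single}
n^{-1-z}+\sum_kd^{(n)}_kb_k=
\begin{cases}
0&\text{for a principal program},\\
N_j^{-1}b_j&\text{for a padding program of level }j.
\end{cases}
\end{equation}

\medskip\noindent{\it Enumeration.}
At each moment only finitely many programs have been put into $\dom(M)$. Let $c=(c_j)_{j\in\ZZ}$ be the sum of their demands. Let $N_ja_j$ and $N_ja'_j$ be the numbers of principal and of padding programs of level $j$ among them. We enumerate the principal programs, and in parallel we search for levels $j\ge J'$ at which
\[
c_j>a'_j+1/N_j.
\]
Whenever this inequality is verified, we add one padding program of level $j$. The search returns to every level infinitely often, with increasing precision.

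We check that there is always room. At each moment $a'\le c$ coordinatewise, $\|a\|\le2^{-m}$, and $c\le C_1\,\kappa*(a+\eps_1a')$. Therefore $\|c\|\le C_1C_\kappa2^{-m}+\|c\|/2$. As $\|c\|$ is finite, this gives
\[
\|c\|\le2^{-q-1}.
\]
When a padding program is requested, the sequence $a'$, with the request counted, is still at most the current $c$. So $\|a'\|\le2^{-q-1}$. In the plain case, at most $2^{-q-1}N_j\le2^{\ell-q}$ programs of level $j=\ell L+r$ are requested, and $2^{\ell-q}$ strings are available. In the self-delimiting case we obtain the $\ell-q$ digits following $x_r$ from the Kraft--Chaitin Lemma, applied separately for each $r$. This is possible because the requests have total weight
\[
\sum_\ell N_{\ell L+r}\,a'_{\ell L+r}\,2^{q-\ell}\le2^{q+1}\|a'\|\le1.
\]
Thus $M$ is well defined, $K_M\le K_{M_0}+m$, and $M$ is self-delimiting if $M_0$ is.

From now on $c$ and $a'$ denote the limiting values. They are bounded, each level receives finitely many padding programs, and
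\begin{equation}\label{round}
0\le c_j-a'_j\le1/N_j\qquad(j\ge J').
\end{equation}

\medskip\noindent{\it Continuation.}
For $z\in\Pi$ put
\[
F(z)=-\sum_{j\in\ZZ}(c_j-a'_j)\,b_j(z).
\]
For $j<0$ we have $|b_j(z)|=2^{-|j||\re z|/L}$. For $j\ge J'$, the $j$th term is at most $CN_j^{\lambda-1}/|\re z|$ in modulus, by (\ref{round}) and Lemma~\ref{carleman}. Since $\lambda<1$, the function $F$ is holomorphic on $\Pi$, and it is $O(1/|\re z|)$ on $\Pi\cap V$. On $V$ the terms with $j\ge J'$ are $O(N_j^{-1/2})$, so the part $j\ge0$ of the series converges uniformly there.

Let $\psi\in C_c^\infty(W)$ and write $\langle f\rangle=\int\psi(t)f(it)\,dt$. We have $\langle b_j\rangle=\widetilde\psi(j/L)+\langle e_j\rho_j\rangle$, so $\sum_j|\langle b_j\rangle|<\infty$. The series in (\ref{single}) converges uniformly on $iW$. Apply $\langle\cdot\rangle$ to (\ref{single}) and sum over $n\in A$. The double series converges absolutely, because the demands are non-negative and their sum $c$ is bounded. We get
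\[
\sum_{n\in A}\frac{\widetilde\psi(\log_2n)}n=-\sum_j(c_j-a'_j)\langle b_j\rangle.
\]
The left-hand side is $\lim_{x\downarrow0}\int\psi(t)\zeta_M(1+x+it)\,dt$. The right-hand side is $\lim_{x\downarrow0}\int\psi(t)F(-x+it)\,dt$, by dominated convergence for the terms $j<0$ and uniform convergence for the terms $j\ge0$. Also $|\zeta_M(1+z)|\le1+1/\re z$ for $\re z>0$. By Fact~\ref{glue}, $F(s-1)$ continues $\zeta_M(s)$ across every interval of $1+iW$.
\end{proof}

\cmt The machine $M$ runs $M_0$ after a fixed prefix. So if $M_0$ simulates every machine of its class by means of a prefix, as the usual universal machines do, then so does $M$.

\medskip

At depth $h=1$ the condition $\Phi_{W,h}>1$ holds for every bounded $W$. So, although Theorem~\ref{slit} fails for self-delimiting machines, it holds for them up to any given height.

\begin{cor}
For all $0<\delta<T$ there is a universal self-delimiting machine whose zeta function extends holomorphically to the whole critical strip through the windows $\delta<|t|<T$.
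\end{cor}

At depths $h>1$ there is a critical width. Put
\[
w_h=\frac{2h}{\pi}\ln\frac{h+1}{h-1}\quad(1<h<\infty),\qquad w_\infty=\frac4\pi.
\]

\begin{cor}\label{width}
Let $1<h\le\infty$ and $w>0$. For $a>0$ put $W_a=\{t\mid a<|t|<a+w\}$. The following statements are equivalent:
\begin{enumerate}
\item[{\rm 1)}] We have $w<w_h$.
\item[{\rm 2)}] For some $a>0$, the zeta function of some universal machine extends meromorphically to $G(W_a,h)$.
\item[{\rm 3)}] For every sufficiently large $a$ there exist a universal plain machine and a universal self-delimiting machine whose zeta functions extend holomorphically to $G(W_a,h)$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $I=(a,a+w)$. The kernel $k_h$ is even and decreases on $(0,\infty)$, so $\Phi_{I,h}$ is least at the midpoint of $I$. Its value there is $h^{-1}\coth(\pi w/4h)$ for finite $h$, and $4/(\pi w)$ for $h=\infty$. This value exceeds $1$ iff $w<w_h$. For $t\in I$ we have
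\[
0<\Phi_{I,h}(t)-\Phi_{W_a,h}(t)\le w\,k_h(2a).
\]
The first inequality and Theorem~\ref{windows}~a) show that 2) implies 1). Since $k_h(2a)\to0$ and $\Phi_{W_a,h}$ is even, the second inequality and Theorem~\ref{windows}~b) show that 1) implies 3). Clearly 3) implies 2).
\end{proof}

\section{Open problems}

Theorem~\ref{windows} does not decide the case $\min\Phi_{W,h}=1$ for bounded symmetric $W$. Is continuation then impossible, and is the answer the same for plain and self-delimiting machines?

Which closed sets are singular sets of universal self-delimiting machines? By Theorem~\ref{segment} they are unbounded and contain a neighbourhood of $0$. Can they have finite Lebesgue measure?

For the machines of Corollary~\ref{width} with $h=\infty$, the value $\zeta_M(0)$ is defined; it is a regularised count of all halting programs. Which reals occur in this way, and must they be uncomputable?

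\begin{thebibliography}{99}

\bibitem{aizenberg} L. Aizenberg. {\it Carleman's Formulas in Complex Analysis}, Kluwer, Dordrecht, 1993.

\bibitem{andersson} J. Andersson. Mittag-Leffler type theorems for Helson zeta-functions, arXiv:2408.15713.

\bibitem{bs} J. C. Baez, M. Stay. Algorithmic thermodynamics, {\it Math. Structures Comput. Sci.} 22 (2012), 771--787.

\bibitem{bds} L. Bienvenu, D. Desfontaines, A. Shen. Generic algorithms for halting problem and optimal machines revisited, {\it Log. Methods Comput. Sci.} 12 (2016); arXiv:1505.00731.

\bibitem{br} I. Bochkov, R. Romanov. On zeroes and poles of Helson zeta functions, arXiv:2106.15949.

\bibitem{breuer} J. Breuer, B. Simon. Natural boundaries and spectral theory, {\it Adv. Math.} 226 (2011), 4902--4920.

\bibitem{cnss} C. S. Calude, A. Nies, L. Staiger, F. Stephan. Universal recursively enumerable sets of strings, {\it Theoret. Comput. Sci.} 412 (2011), 2253--2261.

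\bibitem{cs} C. S. Calude, M. A. Stay. Natural halting probabilities, partial randomness, and zeta functions, {\it Inform. and Comput.} 204 (2006), 1718--1739; arXiv:cs/0606033.

\bibitem{carlson} F. Carlson. \"Uber Potenzreihen mit ganzzahligen Koeffizienten, {\it Math. Z.} 9 (1921), 1--13.

\bibitem{dh} R. G. Downey, D. R. Hirschfeldt. {\it Algorithmic Randomness and Complexity}, Springer, New York, 2010.

\bibitem{hormander} L. H\"ormander. {\it The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, Berlin, 1990.

\bibitem{olsen} J.-F. Olsen. Modified zeta functions as kernels of integral operators, arXiv:0909.2538.

\bibitem{ransford} T. Ransford. {\it Potential Theory in the Complex Plane}, Cambridge University Press, Cambridge, 1995.

\bibitem{schmidhuber} C. Schmidhuber. Chaitin's Omega and an algorithmic phase transition, arXiv:1909.09231.

\bibitem{seip} K. Seip. Universality and distribution of zeros and poles of some zeta functions, arXiv:1812.11729.

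\bibitem{tadaki} K. Tadaki. A generalization of Chaitin's halting probability $\Omega$ and halting self-similar sets, {\it Hokkaido Math. J.} 31 (2002), 219--253.

\end{thebibliography}

\end{document}
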